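# Matdot codes over every finite field with $(2+\varepsilon)m$ workers and a constant fraction of random stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matdot codes multiply two matrices, each cut into $m$ blocks, from the results of any $2m-1$ workers, but they need a field at least as large as the number of workers. Their algebraic geometry versions lose a constant factor over a fixed field, and their multivariate versions tolerate no stragglers over $\mathbb F_2$. We show that for random stragglers the loss can be made arbitrarily small. For every finite field and every $\varepsilon>0$ there is a (very small) $\delta>0$ with the following property. For all large $m$, some matdot code with at most $(2+\varepsilon)m$ workers recovers the product with probability tending to one when each worker straggles independently with probability $\delta$. The constant $2$ cannot be lowered. A constant fraction of worst-case stragglers is also tolerated if each machine returns many block products. The codes evaluate functions at supersingular points of higher-dimensional families of Drinfeld modules.

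## 1 Introduction

### 1.1 Statement of the problem

In distributed matrix multiplication (DMM), a master node sends small products to $N$ workers and must recover $AB$ although some workers, the stragglers, do not answer. We consider matrices over a fixed field $\mathbb F_q$, cut into blocks of equal sizes along the inner dimension, so that $AB=A_1B_1+\dots+A_mB_m$.

By a **matdot code** with $m$ blocks and $N$ workers we mean a list of vectors $\mathbf a_i,\mathbf b_i\in\mathbb F_q^m$, $1\le i\le N$. Worker $i$ returns the single product
$$\Big(\sum_j a_{ij}A_j\Big)\Big(\sum_j b_{ij}B_j\Big).$$
A set $S$ of stragglers is **tolerated** if $\sum_{i\notin S}\lambda_i\mathbf a_i\mathbf b_i^{\mathsf T}=I_m$ for some $\lambda_i\in\mathbb F_q$. The same combination of the answers then equals $AB$.

The ratio $N/m$ compares the storage and the work of the workers with those of the uncoded computation. One straggler already forces $N\ge2m$. Over a large field, $(2+\varepsilon)m$ workers can withstand a constant fraction of stragglers. We ask whether the same is possible over a fixed field, and in particular over $\mathbb F_2$.

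### 1.2 State of the art and our solution

The original matdot codes [4] recover $AB$ from any $2m-1$ answers, which is optimal for linear schemes [17], but they require $N\le q$. Versions on algebraic curves were introduced in [6] and developed in [9, 18]. On a curve of genus $g$, the codes of [9] need $2m+2g-1$ answers. Since $N\le(\sqrt q-1+o(1))g$ by the Drinfeld–Vlăduţ bound [16], this keeps $N/m$ away from $2$ for every fixed $q$, and gives no long codes for $q\le9$.

One can instead work over $\mathbb F_{q^d}$, $d\ge2$, and simulate each product by a bilinear algorithm. This spends at least $2d-1$ products on $d$ blocks, so it gives $N\ge3m$. Random stragglers were treated with binary codes in [14], for linear computations.

Our starting point is the work of Fidalgo-Díaz and Martínez-Peñas [7], who replace curves by Reed–Muller-type codes in order to reach very small fields. They obtain binary analogues of polynomial codes, but show that their multivariate matdot codes are trivial over $\mathbb F_2$. We keep their idea of using several variables and prove the following.

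**Theorem 1.** *Let $q$ be a prime power and $0<\varepsilon\le1$. There are $\delta,\gamma>0$, depending only on $q$ and $\varepsilon$, such that for all sufficiently large $m$ there is a matdot code over $\mathbb F_q$ with $m$ blocks and $N\le(2+\varepsilon)m$ workers satisfying:*

1. *If the workers straggle independently, each with probability at most $\delta$, then the stragglers are tolerated with probability at least $1-\exp(-m^\gamma)$.*
2. *Every set of at most $m^\gamma$ stragglers is tolerated.*

*One can take $\delta=\exp(-O(\varepsilon^{-4}\log(2q/\varepsilon)))$.*

The constant $2$ is optimal in this model (Proposition 7). Thus, as the straggling probability tends to zero, the best asymptotic rate $m/N$ tends to $1/2$ over every finite field.

The randomness can be supplied by the master. It can also be removed if a machine may return many products (Corollary 14). We do not prove that a constant fraction of *worst-case* stragglers can be tolerated with $(2+\varepsilon)m$ workers returning one product each.

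The master decodes by using parity checks on the answers. To be defined over $\mathbb F_q$, the space of checks must be closed under the Frobenius map, and Frobenius multiplies degrees. We get around this by evaluating on a set $\Omega$ that lies on two varieties. The first supplies many checks of small degree. The second carries $k$ degree functions, which play the role of the individual degrees of a polynomial in $k$ variables.

Each Frobenius conjugate of a check is large for at most one of these degrees. The encoding functions are small for a majority of them, a condition that costs only about half of the dimension. A product of two encoding functions and a check is then small for at least one degree, and this forces its sum over $\Omega$ to vanish.

Several ingredients have precedents. Supersingular Drinfeld modules give curves with many points [5, 1], and Maeda [10] evaluates at superspecial points of Siegel varieties. Frobenius twists are central to Randriambololona's binary codes with good squares [13]. Cascudo [2] controls squares of cyclic codes through the digits of exponents. Lemma 2 adapts the method of Mustață and Schwede [11], and Lemma 3 is an elementary use of the ideas of Tate uniformization [3].

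## 2 Preliminaries. Degrees on étale covers

Let $K$ be an algebraic closure of $\mathbb F_q$, of characteristic $p$.

**Notation.** Fix an even integer $k\ge2$. Let $r=q^d$ be the least power of $q$ with $r\ge16k^3$, and put
$$n=2k,\qquad D=dn,\qquad Q=r^n=q^D,\qquad w=6n+3.$$
The only growing parameter is an integer $\ell\ge n+3$. We write $\tau$ for the map $x\mapsto x^r$.

### 2.1 The Cartier operator

Let $Z$ be a finite étale cover, possibly disconnected, of the affine space over $K$ with coordinates $g_1,\dots,g_s$. Let $\mathcal O(Z)$ be its coordinate ring, $F=K(g_1,\dots,g_s)$, and $\operatorname{Tr}:\mathcal O(Z)\otimes F\to F$ the trace.

Give the variables integer weights $\omega_1,\dots,\omega_s$ of any sign. The weighted degree extends to $F$, and $-\deg$ is a valuation, which we extend to $\overline F$. For $f\in\mathcal O(Z)\otimes F$, let $\deg f$ be the largest degree of a root of its characteristic polynomial $\xi^M+c_1\xi^{M-1}+\dots+c_M$. Equivalently,
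$$\deg f\le c\iff \deg c_j\le jc\ \text{ for all }j.\tag{1}$$
We have $\deg(ff')\le\deg f+\deg f'$ and $\deg(f+f')\le\max(\deg f,\deg f')$. Define the **dual degree**
$$\deg^*f=\sup_{0\ne h\in\mathcal O(Z)\otimes F}\big(\deg\operatorname{Tr}(fh)-\deg h\big).$$
An upper bound on $\deg$ or on $\deg^*$ defines a $K$-subspace of $\mathcal O(Z)$, stable under deck transformations.

**Lemma 2.** *Let $P\in Z$ lie over the origin, and let $S$ be a set of other points over the origin. Let $h_1,\dots,h_s\in\mathcal O(Z)$ be local parameters at $P$, let $h_0\in\mathcal O(Z)$ satisfy $h_0(P)\ne0$, and let $t\ge1$. Assume that at each point of $S$ either all of $h_1,\dots,h_s$ vanish, or $h_0$ vanishes to order at least $st$.*

*Then for every $\eta>0$ there is $f\in\mathcal O(Z)$ with $f(P)\ne0$, $f|_S=0$ and*
$$\deg^*f\le-\sum_{j=1}^s\omega_j+\sum_{j=1}^s\deg h_j+\frac{\deg h_0}{t}+\eta .$$
*One $f$ can be chosen for finitely many systems of weights at once.*

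*Proof.* Let $E$ be a power of $p$. Since the cover is étale, every $z\in\mathcal O(Z)$ is uniquely of the form $\sum_{\mathbf a}z_{\mathbf a}^Eg^{\mathbf a}$ with $0\le a_j<E$. Put $\sigma(z)=z_{(E-1,\dots,E-1)}$. This operator is additive, extends to localizations, commutes with $\operatorname{Tr}$, and satisfies $\sigma(h^Ez)=h\sigma(z)$.

Comparing monomials gives $E\deg\sigma(z)\le\deg z-(E-1)\sum\omega_j$ for $z\in F$. As $\operatorname{Tr}(h\sigma(z))=\sigma(\operatorname{Tr}(h^Ez))$, it follows that
$$E\deg^*\sigma(z)\le\deg z-(E-1)\sum\omega_j\qquad(z\in\mathcal O(Z)).$$
Fix $f_0\in\mathcal O(Z)$ with $f_0(P)=1$ and $f_0|_S=0$, and take
$$z=(h_1\cdots h_s)^{E-1}h_0^{\lceil E/t\rceil}f_0,\qquad f=\sigma(z).$$
The degree bound holds for all large $E$.

At a point of $S$, the function $z$ vanishes to order greater than $s(E-1)$. Hence it lies locally in $J=(g_1^E,\dots,g_s^E)$, and $f$ vanishes there.

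At $P$ we also have $J=(h_1^E,\dots,h_s^E)$. Modulo $J$, the $s(E-1)$-th power of the maximal ideal is one-dimensional. It is spanned by $(h_1\cdots h_s)^{E-1}$, and also by $(g_1\cdots g_s)^{E-1}$. So $z\equiv c\,(g_1\cdots g_s)^{E-1}$ with $c\in K^*$, and $f(P)=c^{1/E}\ne0$. ∎

### 2.2 Drinfeld modules

Let $\phi=\tau^n+a_{n-1}\tau^{n-1}+\dots+a_1\tau$ be an additive polynomial with $a_j\in K[g_1,\dots,g_s]$. We let $T$ act on the additive group as $1-\phi$. This polynomial is separable with constant leading coefficient. Therefore, at every point, the kernel of $T^\ell$ is isomorphic to
$$\Lambda=(\mathbb F_r[T]/T^\ell)^n.$$
A **level structure** is an $\mathbb F_r[T]$-isomorphism $\psi$ from $\Lambda$ onto this kernel.

The pairs $(g,\psi)$ form a finite étale cover $Z$ of affine space. The group $\mathcal G=\mathrm{GL}_n(\mathbb F_r[T]/T^\ell)$ acts simply transitively on each fibre. For $0\ne\mathbf v\in\Lambda$, the value $\psi(\mathbf v)$ is a unit of $\mathcal O(Z)$. We write $\mathbf v_1,\dots,\mathbf v_n$ for the standard basis of $\Lambda$.

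The next lemma bounds the ramification at infinity independently of $\ell$.

**Lemma 3.** *Suppose that $\alpha>0$ and $\deg a_j\le(r^j-1)\alpha$ for all $j$, with equality for $j=n-1$. Then:*

1. *$\deg\psi(\mathbf v)\le\alpha/(r-1)$ and $\deg(1/\psi(\mathbf v))\le\alpha$ for $\mathbf v\ne0$.*
2. *$\deg f\le\deg^*f+\alpha\,\dfrac{r^n-1}{r-1}$ for every $f\in\mathcal O(Z)$.*

*Proof.* Work in an algebraic closure of the completion $\widehat F$. Put
$$\nu(x)=\deg x+\alpha,\qquad \nu_0=\alpha\frac{r^n-1}{r^n-r^{n-1}}.$$
Comparing the terms of $Tx=x-\phi(x)$ gives:

- $\nu(Tx)=\nu(x)$ if $\nu(x)<0$;
- $\nu(Tx)\le0$ if $\nu(x)=0$;
- $\nu(Tx)=r^{n-1}\nu(x)$ if $0<\nu(x)<\nu_0$;
- $\nu(Tx)>\nu(x)$ if $\nu(x)>\nu_0$.

So every nonzero $x$ in $V=\ker T^\ell$ has $0\le\nu(x)\le\nu_0$. Since $\nu_0-\alpha\le\alpha/(r-1)$, item 1 follows.

If $\nu(z)\le\nu_0$, the Newton polygon shows that $Tx=z$ has $r^n-r^{n-1}$ roots with $\nu(x)=\nu_0$. The other $r^{n-1}$ roots have $\nu(x)\le0$ if $\nu(z)\le0$, and $\nu(x)=\nu(z)/r^{n-1}$ otherwise. Hence the submodule $W=\{x\in V:\nu(x)\le0\}$ has $r^{(n-1)\ell}$ elements. We can also choose $y_1,\dots,y_\ell$ with
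$$Ty_1=0,\qquad Ty_{j+1}=y_j,\qquad \nu(y_j)=\nu_0/r^{(n-1)(j-1)}.$$
The element $y=y_\ell$ has order $T^\ell$ modulo $W$, so $V=W+\mathbb F_r[T]y$ by counting.

Let $L=\widehat F(V)$. Its wild inertia group $I$ consists of the automorphisms $\rho$ over $\widehat F$ with $\deg(\rho x-x)<\deg x$ for all $x\neq0$, and $L^I/\widehat F$ is tamely ramified [12, Ch. II, §9].

Let $\rho\in I$. It fixes $W$ pointwise, because $V$ has no nonzero element with $\nu<0$. Moreover, $\rho y_j-y_j\in W$ for every $j$. Indeed, this difference has $\nu<\nu_0$, and by induction its image under $T$ lies in $W$, so the third rule above excludes $\nu>0$. Thus $\rho\mapsto\rho y-y$ identifies $I$ with a subgroup $W'\subseteq W$.

The polynomial $\prod_{x\in W'}(\xi+x)$ is additive, so its derivative is constant. This gives
$$\kappa:=\operatorname{Tr}_{L/L^I}(1/y)=\frac{\prod_{0\ne x\in W'}x}{\prod_{x\in W'}(y+x)},$$
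and consequently
$$\deg\frac1{\kappa y}=(|W'|-1)\nu(y)\le r^{n-1}\nu_0=\alpha\frac{r^n-1}{r-1}=:\zeta .$$
By tameness there is $\theta\in L^I$ with $\deg\theta\le0$ and trace $1$ over $\widehat F$. Then $z=\theta/(\kappa y)$ has $\operatorname{Tr}_{L/\widehat F}z=1$ and $\deg z\le\zeta$.

The algebra $\mathcal O(Z)\otimes\widehat F$ is a product of copies of $L$. Given $f\ne0$, choose a factor where $\deg f$ is attained. Let $h$ be $z/f$ in that factor and $0$ in the others. Then $\operatorname{Tr}(fh)=1$ and $\deg h\le\zeta-\deg f$. Approximating $h$ by elements of $\mathcal O(Z)\otimes F$ gives $\deg^*f\ge\deg f-\zeta$. ∎

Let $\Omega$ be the set of level structures of $\phi=\tau^n$, and put
$$b=|\mathrm{GL}_n(\mathbb F_r)|,\qquad M=|\Omega|=b\,r^{n^2(\ell-1)}.$$

**Remark 4.** In both of our covers, the $a_j$ have coefficients in $\mathbb F_r$ and vanish at the origin. So the fibre over the origin is $\Omega$. Raising coefficients to the $r$-th power defines a semilinear automorphism $\Theta$ of $\mathcal O(Z)$, which preserves $\deg$ and $\deg^*$. For $\psi\in\Omega$,
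$$f(\psi)^r=(\Theta f)(\tau\psi),\qquad \tau^n\psi=\psi\circ(1-T).$$
Hence a subspace of $\mathcal O(Z)$ stable under $\Theta$ and under $1-T\in\mathcal G$ restricts to a subspace of $K^\Omega$ that is closed under coordinatewise $Q$-th powers.

## 3 Matdot codes from parity checks

We first translate DMM into a problem about two spaces of functions on $\Omega$.

**Problem 5.** Find $K$-subspaces $C,U\subseteq K^\Omega$ such that:

1. $C$ is closed under coordinatewise $Q$-th powers, and $U$ under coordinatewise $q$-th powers;
2. $\sum_{P\in\Omega}u(P)c(P)c'(P)=0$ for all $u\in U$ and $c,c'\in C$;
3. $\dim C$ is large, and $U|_S=K^S$ for most small sets $S\subseteq\Omega$.

We call $(C,U)$ a solution if items 1 and 2 hold.

**Proposition 6.** *A solution gives a matdot code over $\mathbb F_q$ with $D\dim C$ blocks and with workers indexed by $\Omega\times\{1,\dots,D\}$. It tolerates every set of stragglers whose projection $S$ to $\Omega$ satisfies $U|_S=K^S$.*

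*Proof.* By item 1 and the uniqueness of the reduced echelon form, the reduced echelon basis $(c_j)$ of $C$ has entries in $\mathbb F_Q$. Likewise, $U$ has a basis with entries in $\mathbb F_q$. Let $I\subseteq\Omega$ be the set of pivots of $(c_j)$. Let $(\beta_i)$ and $(\beta_i^*)$ be dual bases for the trace $\operatorname{tr}:\mathbb F_Q\to\mathbb F_q$.

Index the blocks as $A_{j,i},B_{j,i}$ and define
$$p_A=\sum_{j,i}A_{j,i}\,\beta_i\,c_j,\qquad p_B=\sum_{j,i}B_{j,i}\,\beta_i^*\,c_j.$$
Worker $(P,i)$ receives the $i$-th coordinate of $p_A(P)$ in the basis $\beta$ and the $i$-th coordinate of $p_B(P)$ in the basis $\beta^*$. Both are $\mathbb F_q$-linear combinations of blocks.

The $D$ answers at $P$ add up to $h(P)=\operatorname{tr}(p_A(P)p_B(P))$. We have $\sum_{P\in I}h(P)=AB$, and item 2 gives $\sum_Pu(P)h(P)=0$ for every $u\in U\cap\mathbb F_q^\Omega$. If $U|_S=K^S$, such a $u$ can be chosen to agree on $S$ with the indicator $1_I$. Then
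$$AB=\sum_{P\notin S}\big(1_I(P)-u(P)\big)h(P).$$
This identity holds for all values of the blocks, so the stragglers are tolerated. ∎

The following bound is a form of the converse in [17].

**Proposition 7.** *Suppose that the workers straggle independently with probability $\delta>0$, and that a matdot code fails with probability less than $\delta$. Then $N\ge2m$.*

*Proof.* Every single straggler must be tolerated. Fix $\lambda$ with $\sum\lambda_i\mathbf a_i\mathbf b_i^{\mathsf T}=I_m$. For each $j$ in its support, subtract from $\lambda$ a decoding vector that vanishes at $j$. A generic $K$-linear combination $u$ of these differences satisfies $\sum u_i\mathbf a_i\mathbf b_i^{\mathsf T}=0$, and its support $\Sigma$ contains that of $\lambda$. The matrices with rows $u_i\mathbf a_i$ and $\mathbf b_i$, for $i\in\Sigma$, both have rank $m$. Their column spaces are orthogonal, so $2m\le|\Sigma|$. ∎

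## 4 The parity checks

Let $X$ be the variety of level structures of the general polynomial
$$\phi=\tau^n+G_{n-1}\tau^{n-1}+\dots+G_1\tau,$$
with weights $\deg G_j=r^j-1$. Lemma 3 applies with $\alpha=1$, and
$$\frac{r^n-1}{r-1}-\sum_{j=1}^{n-1}\deg G_j=n.\tag{2}$$

**Construction 8 (Checks).** For $c\ge0$, let $U_c=\{f|_\Omega: f\in\mathcal O(X),\ \deg f\le c\}$. Let $U$ be the span of the vectors $u^{q^y}$, where $u\in U_w$ and $0\le y<D$.

By Remark 4, $U$ is closed under $q$-th powers. Each $U_c$ is $\mathcal G$-invariant, and $U_cU_{c'}\subseteq U_{c+c'}$. We say that a space **separates** $P$ from $S$ if it contains a function that is nonzero at $P$ and zero on $S\setminus\{P\}$.

### 4.1 Separating points

Put $z_a=\psi(T^{\ell-1}\mathbf v_a)$ for $1\le a\le n$. The values of $(z_1,\dots,z_n)$ divide $\Omega$ into $b$ **classes**. Let
$$R=\lfloor r^{\ell-n-2}/(2n)\rfloor\ge1.$$

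**Proposition 9.** *The space $U_{2n+1}$ separates every point of $\Omega$ from its class, and from every subset of $\Omega$ of size at most $R$.*

*Proof.* Fix $P\in\Omega$. We have $z_a=z_a^{r^n}+\sum_jG_jz_a^{r^j}$, and the values $z_a(P)$ are linearly independent over $\mathbb F_r$. By the Moore determinant, the $G_j$ lie locally in the ideal generated by the $z_a-z_a(P)$.

Thus $n-1$ of the functions $1/z_a-1/z_a(P)$ are local parameters $h_1,\dots,h_{n-1}$ at $P$. They vanish on the class of $P$ and have degree at most $1$ by Lemma 3. If $\deg h_0\le t$, then Lemma 2 with $\eta=1$, Lemma 3 and (2) produce a function of degree at most
$$n+(n-1)+1+1=2n+1.$$
Taking $h_0=1$ proves the first assertion. For the second, we need an $h_0$ that vanishes to high order at the other points.

*Step 1: functions with a zero of high order.* Fix $P'=\psi_0\in\Omega$, with maximal ideal $\mathfrak m$. Put $\mu=r^{\ell-2}$ and $\chi=\psi_0\circ(1-T)^{-(\ell-2)}$. By the Moore determinant there is a unique $\Gamma=\sum_{i<n\ell}\Gamma_i\tau^i$ with
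$$\psi(\mathbf v)=\Gamma(\chi(\mathbf v))\qquad(\mathbf v\in\Lambda),$$
and each $\Gamma_i$ is a $K$-linear combination of the functions $\psi(\mathbf v)$.

We have $\psi(\mathbf v)=\phi^{\ell-2}\big(\psi((1-T)^{-(\ell-2)}\mathbf v)\big)$, and $\phi$ maps $\mathfrak m^j$ into $\mathfrak m^{rj}$. Hence
$$\psi(\mathbf v)\equiv\phi^{\ell-2}(\chi(\mathbf v))\pmod{\mathfrak m^\mu}.$$
So $\Gamma\equiv\phi^{\ell-2}$ coefficientwise, and $\Gamma_i\in\mathfrak m^\mu$ for $i>n(\ell-2)$.

These $\Gamma_i$ have finitely many common zeros on $X$. At such a zero, $\phi\Gamma-\Gamma\tau^n$ has $\tau$-degree less than $n\ell$ and vanishes on $\chi(\Lambda)$, so it is zero. Since $\Gamma\ne0$, comparing the lowest powers of $\tau$ gives $\phi=\tau^n$. Hence the point lies in $\Omega$.

*Step 2: moving the zeros away from $P$.* Let $\overline X$ be the normalization of $\mathbb P^{n-1}$ in $X$, and let $H$ be the pullback of the hyperplane at infinity, which is ample. The sections of $jH$ are the functions of degree at most $j$ for the weights $(1,\dots,1)$. By (1), they have degree at most $jr^n$ for our weights.

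Each $\psi(\mathbf v)$ is a section of $H$. Indeed, if $x$ has degree greater than $1$ for the weights $(1,\dots,1)$, then $x^{r^n}$ dominates in $Tx$, and $x$ cannot be torsion. So the $\Gamma_i$ are sections of $H$.

By Step 1, every integral curve $\mathcal C$ through $P'$ satisfies $H\cdot\mathcal C\ge\mu\operatorname{mult}_{P'}\mathcal C$. On the blow-up at $P'$, with exceptional divisor $\Delta$, the class $H-\mu\Delta$ is therefore nef. The class $H-c\Delta$ is ample for small $c>0$, and nef plus ample is ample, so $2H-\mu\Delta$ is ample (see [8, §5.1] and [11]).

Choose $j$ such that $j(2H-\mu\Delta)$ is globally generated for every $P'\in\Omega$. For each $P'\ne P$ we obtain a function of degree at most $2jr^n$ that is nonzero at $P$ and vanishes to order at least $j\mu$ at $P'$.

Given $|S|\le R$, let $h_0$ be the product of these functions over $S\setminus\{P\}$, and take $t=2jr^nR$. Then $\deg h_0\le t$ and $j\mu\ge(n-1)t$, so Lemma 2 applies. ∎

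### 4.2 Random sets

We use the following case of Talagrand's inequality [15, Thm. 3.1.1]. Let $S$ contain the points of a finite set independently, each with the same probability, and let $\mathcal A$ be a family of subsets with $\Pr(S\in\mathcal A)\ge1/2$. Then, with probability at least $1-4\cdot2^{-R}$, there are $S_1,S_2\in\mathcal A$ with $|S\setminus(S_1\cup S_2)|<R$.

**Proposition 10.** *If $S\subseteq\Omega$ contains the points independently, each with probability at most $1/(2b)$, then $U|_S=K^S$ with probability at least $1-4M2^{-R}$. Moreover, $U|_S=K^S$ whenever $|S|\le R$.*

*Proof.* The last assertion follows from Proposition 9. For the first, monotonicity allows us to assume that all the probabilities equal $1/(2b)$.

Let $\overline S$ be the set of points whose evaluation functional on $U_{2n+1}$ is in the span of the functionals of $S$. The functionals of a class are linearly independent by Proposition 9. Hence $|\overline S|\le b|S|$, and $\mathbb E|\overline S|\le M/2$. Since $\mathcal G$ is transitive on $\Omega$, we get $\Pr(P\in\overline S)\le1/2$ for every $P$.

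Fix $P$ and apply Talagrand's inequality to $\mathcal A=\{S:P\notin\overline S\}$. Except with probability $4\cdot2^{-R}$, the set $S$ is covered by two members of $\mathcal A$ and a set of size less than $R$. The space $U_{2n+1}$ separates $P$ from each of these three sets. The product of the three functions lies in $U_w$ and separates $P$ from $S$. A union bound over $P$ finishes the proof. ∎

## 5 Drinfeld matdot codes

### 5.1 A variety with $k$ degrees

Take variables $g_1,\dots,g_k$, with indices modulo $k$, and put
$$\Pi_j=\tau^2+g_j\tau,\qquad \phi_j=\Pi_{j-1}\cdots\Pi_{j+1}\Pi_j\quad(k\text{ factors}).$$
Then $\Pi_j\phi_j=\phi_{j+1}\Pi_j$.

Let $Y$ be the variety of level structures $\psi_1$ of $\phi_1$, and define $\psi_{j+1}=\Pi_j\psi_j$ for $1\le j<k$. The composite of all the $\Pi_j$ is $1-T$, which is invertible on $\Lambda$. So $\psi_j$ is a level structure of $\phi_j$, and $Y$ is also the variety of level structures of $\phi_j$. This gives morphisms $\iota_j:Y\to X$. We identify the fibre of $Y$ over the origin with $\Omega$ through $\iota_1$. On it, $\iota_j(\psi)=\tau^{2(j-1)}\psi$.

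The units $x_j=\psi_j(T^{\ell-1}\mathbf v_1)$ satisfy, for all $j$ modulo $k$,
$$x_{j+1}=x_j^{r^2}+g_jx_j^r.\tag{3}$$
On $\Omega$ we have $x_j=x_1^{r^{2(j-1)}}$, and $x_1$ maps $\Omega$ onto $\mathbb F_Q^*$ with fibres of size $M/(Q-1)$. By (3), the functions $x_j-x_j(P)$ are local parameters at every $P\in\Omega$.

For each $i\in\{1,\dots,k\}$, define a degree $\deg_i$ by
$$\deg_ig_j=r\alpha_j-\alpha_{j+1},\qquad \alpha_j=r^{2((j-i-1)\bmod k)}.$$
Here $\alpha_j$ depends on $i$. We have $\alpha_{i+1}=1$, $\alpha_i=r^{n-2}$, and $\alpha_j\le r^{n-4}$ for $j\ne i$. Put
$$\Sigma=\sum_j\deg_ig_j=\frac{r^n-1}{r+1},\qquad \zeta=\frac{r^n-1}{r-1},\qquad \beta=\frac{r^{n-2}}{r-1}.$$

**Lemma 11.** *For every $i$:*

1. *$\deg_if\le\deg_i^*f+\zeta$ for $f\in\mathcal O(Y)$.*
2. *$\deg_ix_j\le\alpha_j/(r-1)$. This bound equals $\beta$ for $j=i$, and its sum over $j\ne i$ is at most $\beta/(r^2-1)$.*
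3. *If $f\in\mathcal O(X)$ has $\deg f\le w$, then $\deg_i(f\circ\iota_j)\le w\alpha_j$.*

*Proof.* Choose $s_j\in\overline F$ with $\deg_is_j=-\alpha_j$. In
$$s_{j+1}^{-1}\Pi_js_j=\frac{s_j^{r^2}}{s_{j+1}}\tau^2+\frac{g_js_j^r}{s_{j+1}}\tau,$$
all coefficients have degree $0$, except the coefficient of $\tau^2$ for $j=i$, which has negative degree. Hence $s_j^{-1}\phi_js_j$ has coefficients in the valuation ring, and its reduction has $\tau$-degree exactly $n-1$.

This says that $\phi_j$ satisfies the hypothesis of Lemma 3 with $\alpha=\alpha_j$. Item 2 follows, and item 1 is the case $j=i+1$. For item 3, substitute the coefficients of $\phi_j$ into the characteristic polynomial of $f$ and use (1). ∎

### 5.2 The encoding functions

**Construction 12 (Majority).** Call an integer $e\in\{0,\dots,r^2-1\}$ **low** if $2e\le r^2-(w+4)r$. Let $\mathcal E$ be the set of vectors $\mathbf e\in\{0,\dots,r^2-1\}^k$ with at least $k/2+1$ low entries. Define
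$$\mathcal F=\{f\in\mathcal O(Y):\deg_i^*f\le-\Sigma+2\beta\ \text{ for all }i\},$$
$$C=\big\langle\,(x^{\mathbf e}f)|_\Omega:\ \mathbf e\in\mathcal E,\ f\in\mathcal F\,\big\rangle_K .$$

**Proposition 13.** *The pair $(C,U)$ is a solution to Problem 5, and $\dim C\ge(1/2-1/\sqrt k)M$.*

*Proof.* The $x_j$ are fixed by $\Theta$ and by $1-T\in\mathcal G$. So $C$ is closed under $Q$-th powers by Remark 4, and item 1 of Problem 5 holds.

*Orthogonality.* Consider a generator $u^{q^y}$ of $U$. Write $y=2d(j-1)+y'$ with $1\le j\le k$ and $0\le y'<2d$. By Remark 4, this generator is the restriction to $\Omega$ of
$$\tilde u=(f_0\circ\iota_j)^{q^{y'}}$$
for some $f_0\in\mathcal O(X)$ with $\deg f_0\le w$. Since $q^{y'}<r^2$, Lemma 11 gives
$$\deg_i\tilde u\le wr^{n-2}=w(r-1)\beta\qquad\text{for every }i\ne j.$$

Let $\mathbf e,\mathbf e'\in\mathcal E$ and $f,f'\in\mathcal F$. The two vectors share at least two low positions, so they share one with $i\ne j$. For this $i$, Lemma 11 gives
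$$\deg_ix^{\mathbf e+\mathbf e'}\le(e_i+e_i'+2)\beta,\qquad \deg_if'\le-\Sigma+2\beta+\zeta.$$
We also have
$$2\Sigma-\zeta=\frac{(r^n-1)(r-3)}{r^2-1}\ge(r-1)(r-3)\beta .$$
By the definition of $\deg_i^*f$, the polynomial $z=\operatorname{Tr}(ff'x^{\mathbf e+\mathbf e'}\tilde u)\in K[g_1,\dots,g_k]$ satisfies
$$\begin{aligned}\deg_iz&\le-2\Sigma+\zeta+\big(e_i+e_i'+6+w(r-1)\big)\beta\\&\le\big(e_i+e_i'-r^2+(w+4)r+3-w\big)\beta<0 .\end{aligned}$$
A polynomial of negative weighted degree has no constant term. The constant term of $z$ is the sum of $ff'x^{\mathbf e+\mathbf e'}\tilde u$ over $\Omega$, so item 2 of Problem 5 holds.

*Dimension.* Apply Lemma 2 at $P\in\Omega$ with $h_0=1$ and $h_j=x_j-x_j(P)$, taking for $S$ the other points of the fibre of $x_1$ through $P$. By Lemma 11, $\sum_j\deg_ih_j\le4\beta/3$ for every $i$. So $\mathcal F$ restricts onto the space of all functions on each fibre of $x_1:\Omega\to\mathbb F_Q^*$.

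As $K$ is infinite, a generic choice of $M/(Q-1)$ elements of $\mathcal F|_\Omega$ is a basis on every fibre at once. On $\Omega$, the monomials $x^{\mathbf e}$ with $\mathbf e\in\mathcal E$ are powers of $x_1$ with distinct exponents in $\{0,\dots,Q-2\}$. They are therefore independent as functions on $\mathbb F_Q^*$. The products of these monomials with the chosen elements are then independent, and
$$\dim C\ge|\mathcal E|\,\frac{M}{Q-1}\ge\frac{|\mathcal E|}{Q}M.$$
A uniformly random entry is low with probability at least $1/2-(w+4)/(2r)$. Coupling the $k$ entries with fair coins, and using $w+4\le16k$ and $r\ge16k^3$, we obtain
$$\frac{|\mathcal E|}{Q}\ge\frac12-\frac1{2^{k+1}}\binom k{k/2}-\frac{k(w+4)}{2r}\ge\frac12-\frac1{\sqrt k}.\qquad∎$$

### 5.3 Straggler tolerance

*Proof of Theorem 1.* Let $k$ be the least even integer with $k\ge100/\varepsilon^2$, and put
$$\delta=\frac1{2bD},\qquad \gamma=\frac1{2n^2}.$$
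Since $b\le r^{n^2}$ and $r\le16qk^3$, the constant $\delta$ has the stated size.

For each $\ell$, Propositions 6 and 13 give a code with $N_\ell=DM$ workers and $m_\ell$ blocks, where $N_\ell\le(2+\varepsilon/2)m_\ell$. If the workers straggle independently with probability at most $\delta$, the points of $\Omega$ are affected independently with probability at most $1/(2b)$. By Proposition 10, this code fails with probability at most $4M2^{-R}$, and it tolerates any $R$ stragglers.

Given a large $m$, choose the largest $\ell$ with $N_\ell\le\varepsilon m/2$. Distribute the blocks among $\lceil m/m_\ell\rceil$ copies of this code, padding with zero blocks, and add the decoded results. The number of workers is at most
$$(2+\varepsilon/2)m+N_\ell\le(2+\varepsilon)m.$$
Because $N_{\ell+1}/N_\ell=r^{n^2}$, the number of copies is bounded and $R\ge c\,m^{1/n^2}$ for some $c=c(q,\varepsilon)>0$. Both assertions follow for large $m$, the first by a union bound over the copies. ∎

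**Corollary 14.** *Consider the codes of Theorem 1, and call their $N$ products tasks.*

1. *Let $m$ be large, and assign the tasks to the workers by a uniformly random permutation. Any set of at most $\delta N/2$ stragglers, chosen independently of the permutation, is tolerated with probability at least $1-2\exp(-m^\gamma)$.*
2. *Let $v\ge1$ and let $m$ be sufficiently large in terms of $q$, $\varepsilon$ and $v$. The tasks can be distributed among $v$ machines, at most $(2+2\varepsilon)m/v$ to each, so that the results of any $\lceil(1-\delta)v\rceil$ machines determine $AB$. Here each machine returns the result of each of its tasks.*

*Proof.* For item 1, a set that contains each task independently with probability $\delta$ has size at least $\delta N/2$ with probability at least $1/2$. Given its size, it is uniform. The claim follows because subsets of tolerated sets are tolerated.

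For item 2, send each task to an independent uniformly random machine. A fixed set of at most $\delta v$ machines holds the tasks independently, each with probability at most $\delta$. So all such sets are tolerated except with probability $2^v\exp(-m^\gamma)$. By the law of large numbers, the load bound also holds with probability tending to one. Hence a suitable distribution exists. ∎

## Appendix A. Complexity

Each worker receives one matrix of the size of a block of $A$ and one of the size of a block of $B$, and multiplies them over $\mathbb F_q$. This is the same cost as in [4], and the workers perform no arithmetic in extension fields. The master solves one linear system for the check $u$ of Proposition 6, using $O(N^3)$ operations, and then takes one linear combination of the answers.

The spaces $C$ and $U$ do not depend on the matrices and are computed once. We make no claim about the cost of that computation. The size of $\delta$ and of the smallest admissible $m$ makes the result an asymptotic one.
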